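# The price of ill-conditioning in Kullback–Leibler aggregation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study model selection aggregation for misspecified generalized linear models with deterministic design. For $M$ functions and $n$ observations, Rigollet (2012) obtained a sharp oracle inequality with remainder $8K\log(M/\delta)/n$ at confidence level $1-\delta$. Here $K$ is the ratio of the largest variance in the exponential family to the smallest variance over the range of the dictionary. Under the same assumptions, we replace $K$ by a constant multiple of $K^{2/3}$, in expectation and with high probability. More precisely, with $L=\log(M/\delta)$, the minimax remainder is of order $K^{2/3}L/n\wedge K^{1/2}(L/n)^{5/6}$. The improvement requires weights that vary across the design: in the worst case, every linear combination of the dictionary pays the full factor $K$.

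*Key words and phrases.* Aggregation, exponential families, oracle inequalities, misspecification, condition number, minimax lower bounds.

## 1. Introduction

Aggregation asks how well a statistician can compete with a given list of candidates when none of them is assumed to be correct. In the formulation of Nemirovski (2000) and Tsybakov (2003), one is given a dictionary $\mathcal H=\{h_1,\dots,h_M\}$ and a risk $\mathcal R$, and seeks an estimator $\hat h$ such that
$$
\mathcal R(\hat h)\le \min_{j}\mathcal R(h_j)+\varepsilon . \tag{1.1}
$$
The minimum may be large, so its coefficient must be one. The problem is then to find the smallest possible remainder $\varepsilon$.

Rigollet (2012) studied this problem for independent responses from a one-parameter exponential family with cumulant function $b$. The design is deterministic and the risk is the Kullback–Leibler divergence. Suppose that $b''\le B^2$ everywhere and that $b''\ge\kappa^2$ over the range of the dictionary. His Theorems 3.1 and 3.2 show that a penalized likelihood aggregate satisfies (1.1) with
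$$
\varepsilon=8K\,\frac{\log (M/\delta)}{n},\qquad K=\frac{B^2}{\kappa^2}, \tag{1.2}
$$
with probability $1-\delta$, and in expectation with $\log M$ in place of $\log(M/\delta)$. His lower bound establishes the order $(\log M)/n$ but does not determine the role of $K$. This *condition number* equals one for Gaussian responses and can be arbitrarily large otherwise.

The same ratio appears in later work. Rigollet's estimator was developed into $Q$-aggregation by Dai, Rigollet and Zhang (2012); see also Bellec (2018). Lecué and Rigollet (2014) extended it to random design, with a constant that includes the squared Lipschitz constant of the loss divided by its modulus of strong convexity. For generalized linear models, Abramovich and Grinshtein (2016) proved oracle inequalities with leading constant $4/3$ and a remainder proportional to $K$.

Another line of work avoids curvature assumptions by averaging densities. It includes Yang (2000) and Catoni (2004) in expectation, and van der Hoeven, Zhivotovskiy and Cesa-Bianchi (2023) and Compton et al. (2026) in deviation, for i.i.d. data. Apart from two-point families, however, a mixture generally leaves the exponential family. These results therefore do not give (1.1) for an estimator of the natural parameter.

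We determine the optimal dependence on $K$. Theorem 3.1 replaces $8K$ in (1.2) by $2K\wedge CK^{2/3}$, with no additional assumption. Theorem 3.2 gives a further improvement when $n<K\log(M/\delta)$. Theorem 4.1 shows that the resulting rate is optimal jointly in $K$, $M$, $n$ and $\delta$. It also shows that no estimator in the linear span of $\mathcal H$ can improve the order of (1.2). Hence a finer analysis of $Q$-aggregation, or of exponential weights on the natural parameters, could not give our bound.

Several tools in the proof are borrowed. Bounding a cumulative risk through the chain rule goes back at least to Yang and Barron (1999). Comparing a one-step Bayesian regret with mutual information, and then applying minimax duality, follows Russo and Van Roy (2016) and Lattimore and Szepesvári (2019). We also use the representation of a Bregman loss as an integral of threshold losses [Schervish (1989), Ehm et al. (2016)]. The main new ingredient is the one-observation inequality of Proposition 6.1.

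Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line. We write $x_+=x\vee0$ and $\chi(x)=|x|\wedge1$. Kullback–Leibler divergence and mutual information are denoted by $\mathrm{KL}$ and $\mathrm{MI}$.

Section 2 describes the problem. Upper bounds are stated in Section 3 and lower bounds in Section 4. Section 5 gives examples, and all proofs are in Section 6.

## 2. Kullback–Leibler aggregation

### 2.1. Setup and notation

Let $P_\theta$, $\theta\in\mathbb R$, be a known nondegenerate exponential family with densities
$$
p(y;\theta)=\exp\{(y\theta-b(\theta))/a\}
$$
with respect to a measure on $\mathbb R$. Expectation under $P_\theta$ is written $E_\theta$. The mean of $P_\theta$ is $\mu_\theta=b'(\theta)$ and its variance is $ab''(\theta)$.

At deterministic points $x_1,\dots,x_n$ we observe independent variables $Y_i\sim P_{\vartheta_i}$. The vector $\vartheta\in\mathbb R^n$ is unknown and arbitrary. We write $\mathbb P_\vartheta$ and $\mathbb E_\vartheta$ for the joint law and its expectation, and identify a function with its vector of values on the design.

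### 2.2. Excess risk and local aggregates

Fix a dictionary $\mathcal H=\{h_1,\dots,h_M\}$ with $M\ge2$. The excess-KL of $t\in\mathbb R^n$ is
$$
\mathcal E_\vartheta(t)=\frac1n\sum_{i=1}^n\mathrm{KL}(P_{\vartheta_i}\|P_{t_i})-\min_{1\le j\le M}\frac1n\sum_{i=1}^n\mathrm{KL}(P_{\vartheta_i}\|P_{h_j(x_i)}).
$$
This is the quantity $\mathcal E_{\mathrm{KL}}(t,\mathcal V,\mathcal H)$ of Rigollet (2012).

Let $I_i=[\min_jh_j(x_i),\max_jh_j(x_i)]$. A *local aggregate* is a measurable map from the observations to $I_1\times\dots\times I_n$. At each design point it is a convex combination of the dictionary, but the weights may depend on the point. We denote the set of local aggregates by $\mathcal T$.

## 3. Main results

We use the two conditions of Rigollet (2012). The second is needed only at the design points.

**Condition 1.** The natural parameter space is $\mathbb R$, and $b''\le B^2$ on $\mathbb R$.

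**Condition 2.** We have $b''\ge\kappa^2>0$ on $I_1\cup\dots\cup I_n$.

Recall that $K=B^2/\kappa^2\ge1$.

### 3.1. Model selection aggregation

For $\Gamma>0$, define
$$
\hat h_\Gamma\in\operatorname*{arg\,min}_{T\in\mathcal T}\ \sup_{\vartheta\in\mathbb R^n}\mathbb E_\vartheta\exp\{n\mathcal E_\vartheta(T)/\Gamma\}. \tag{3.1}
$$
This convex program involves only the family, the dictionary and $\Gamma$. We show in Section 6.2 that it has a solution.

**Theorem 3.1.** *There is an absolute constant $C_*$ with the following property. Under Conditions 1 and 2, let $\Gamma=2K\wedge C_*K^{2/3}$. Then, for every $\vartheta\in\mathbb R^n$,*
$$
\mathbb E_\vartheta\exp\{n\mathcal E_\vartheta(\hat h_\Gamma)/\Gamma\}\le M .
$$
*In particular, $\mathbb E_\vartheta\mathcal E_\vartheta(\hat h_\Gamma)\le\Gamma(\log M)/n$. Moreover, for every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$
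\mathcal E_\vartheta(\hat h_\Gamma)\le\Big[\frac{2B^2}{\kappa^2}\wedge C_*\Big(\frac B\kappa\Big)^{4/3}\Big]\frac{\log(M/\delta)}n .
$$

This estimator does not depend on $\delta$. For moderate sample sizes, a different value of $\Gamma$ does better. For $0<L\le n$, set
$$
\Delta_{n,K}(L)=K^{2/3}\frac Ln\ \wedge\ K^{1/2}\Big(\frac Ln\Big)^{5/6}=K^{1/2}\Big(K\wedge\frac nL\Big)^{1/6}\frac Ln .
$$

**Theorem 3.2.** *Assume Conditions 1 and 2. If $\delta\in(0,1)$ and $L=\log(M/\delta)\le n$, there is a choice of $\Gamma$, depending only on $K$ and $n/L$, such that for every $\vartheta$,*
$$
\mathbb P_\vartheta\big[\mathcal E_\vartheta(\hat h_\Gamma)\le C\Delta_{n,K}(L)\big]\ge1-\delta .
$$
*The same choice with $L=\log M\le n$ gives $\mathbb E_\vartheta\mathcal E_\vartheta(\hat h_\Gamma)\le C\Delta_{n,K}(\log M)$.*

### 3.2. Discussion

Informally, (1.2) balances noise of variance $B^2$ against curvature $\kappa^2$. In an exponential family, variance and curvature are governed by the same function $b''$. If the noise is much larger than the curvature near the dictionary, then the dictionary is misspecified. An estimator can then gain on every $h_j$ by moving its $i$th coordinate in response to $Y_i$, as in empirical Bayes estimation [Robbins (1956)]. Lemma 6.3 quantifies this gain, which offsets part of the noise.

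Our results are statistical: we do not give an efficient algorithm for (3.1), and the constant $C_*$ produced by the proof is large. The term $2K$ ensures that the bound is smaller than (1.2) for every $K$. It comes from the usual $Q$-aggregation balance and, for Gaussian responses, corresponds to the familiar remainder $4\sigma^2\log(M/\delta)/n$ in squared norm.

## 4. Optimal rates of aggregation

In this section an estimator is any measurable map from the observations to $\mathbb R^n$.

**Theorem 4.1.** *There are absolute constants $c,\delta_0,K_0>0$ such that the following holds. Let $K\ge K_0$, $M\ge2$, $\delta\in(0,\delta_0]$ and $L=\log(M/\delta)$. In each case below, there exist an exponential family on five points and a dictionary of at most $M$ functions, satisfying Conditions 1 and 2 with $B^2/\kappa^2=K$, that have the stated property.*

*(i) If $n\ge K_0L$, every estimator $T$ satisfies*
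$$
\sup_\vartheta\mathbb P_\vartheta\big[\mathcal E_\vartheta(T)\ge c\,\Delta_{n,K}(L)\big]>\delta .
$$

*(ii) If $n\ge KL$, every estimator $T$ with values in $\operatorname{span}(\mathcal H)$ satisfies*
$$
\sup_\vartheta\mathbb P_\vartheta\big[\mathcal E_\vartheta(T)\ge cKL/n\big]>\delta .
$$

*With $L=\log M$, the same two lower bounds hold for $\sup_\vartheta\mathbb E_\vartheta\mathcal E_\vartheta(T)$.*

By Theorem 3.2 and part (i), $\Delta_{n,K}$ is the minimax rate over the problems described by Conditions 1 and 2, in the stated range of parameters. By (1.2) and part (ii), the minimax rate among linear combinations of the dictionary is $KL/n$ when $n\ge KL$. Using the same weights at all design points therefore costs a factor of order $K^{1/3}$.

## 5. Examples

For Gaussian responses, $K=1$ and Theorem 3.1 gives the remainder $2\log(M/\delta)/n$.

Next, consider any family supported in $[0,1]$ with $a=1$, such as a model for proportions or graded scores. Let $v_0=b''(0)$ and suppose that $|h_j|\le H_\infty$ for all $j$. Then $b''\le1/4$ and $|b'''|\le b''$, so we may take $\kappa^2=v_0e^{-H_\infty}$. The factor multiplying $\log(M/\delta)/n$ is $2e^{H_\infty}/v_0$ in (1.2). In Theorem 3.1 it is at most $C(e^{H_\infty}/v_0)^{2/3}$.

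Theorem 4.1 concerns the worst family with a given condition number, and particular families can be easier. For instance, the Bernoulli family is closed under mixtures. The density averaging methods cited in the introduction then apply and give a better dependence on $H_\infty$. Theorem 4.1 shows that a polynomial dependence on $K$ is unavoidable already with five response values.

## 6. Proof of the main results

In Sections 6.1–6.4 we replace $Y$, $\theta$ and $b$ by $Y/(B\sqrt a)$, $B\theta/\sqrt a$ and $b/a$. Divergences and $K$ are unchanged, and now
$$
a=B=1,\qquad \kappa^2=1/K,\qquad V:=b''\le1 .
$$
Define
$$
e_\theta(t,h)=\mathrm{KL}(P_\theta\|P_t)-\mathrm{KL}(P_\theta\|P_h)=b(t)-b(h)-(t-h)\mu_\theta .
$$
We use the Donsker–Varadhan inequality in the form
$$
E_QF\le \mathrm{KL}(Q\|P)+\log E_Pe^F\le\mathrm{KL}(Q\|P)+E_P(e^F-1). \tag{6.1}
$$
For $0\le F\le1$, applying it to $F$ and to $-F$ gives
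$$
E_QF\le2E_PF+\mathrm{KL}(Q\|P),\qquad E_PF\le2E_QF+2\mathrm{KL}(Q\|P). \tag{6.2}
$$

### 6.1. Some properties of canonical exponential families

The family has monotone likelihood ratio, so $E_\theta g(Y)$ is nondecreasing in $\theta$ whenever $g$ is nondecreasing. Also, $V\le1$ gives $E_\theta e^{v(Y-\mu_\theta)}\le e^{v^2/2}$ for all $v$.

Part (a) below is self-concordance in the sense of Bach (2010). Liu et al. (2024) prove $|V'(\theta)|/V(\theta)=O(|\theta|)$ for a sub-Gaussian base measure. Condition 1 is stronger and gives a uniform bound.

**Lemma 6.1.** *For all $\theta,\theta',y\in\mathbb R$ and $|v|\le1$, the following hold.*

*(a) $|V'(\theta)|\le CV(\theta)$. Consequently,*
$$
V(\theta+v)\le CV(\theta),\qquad E_\theta e^{v(Y-\mu_\theta)}-1\le Cv^2V(\theta),\qquad V(\theta)\le V(\theta')+C|\mu_\theta-\mu_{\theta'}| .
$$

*(b) $E_\theta\chi(Y-y)^2\ge cV(\theta)$.*

*Proof.* We first show that
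$$
E_\theta(Y-\mu_\theta)^4\le CV(\theta). \tag{6.3}
$$
After tilting and translating, assume $\theta=0$ and $b(0)=\mu_0=0$. We claim that
$$
P_0(Y\ge6+u)\le V(0)e^{-4u}/3,\qquad u\ge0 .
$$
If $\mu_t<4$ for all $t>0$, then $E_0e^{tY}\le e^{4t}$ for all $t>0$. Hence $Y\le4$ almost surely and the claim holds. Otherwise $\mu_t=4$ for some $t$, and $t\ge4$ since $V\le1$. Chebyshev's inequality, under $P_t$ and then under $P_0$, gives
$$
\tfrac34\le P_t(2\le Y\le6)\le e^{6t-b(t)}P_0(Y\ge2)\le e^{6t-b(t)}V(0)/4 .
$$
The claim now follows from $P_0(Y\ge6+u)\le e^{b(t)-6t-ut}$. The left tail is treated in the same way. Integrating the tails, and using $Y^4\le36Y^2$ on $\{|Y|\le6\}$, proves (6.3).

Since $V'(\theta)=E_\theta(Y-\mu_\theta)^3$, the Cauchy–Schwarz inequality and (6.3) give $|V'|\le CV$. The rest of (a) follows by integration and a Taylor expansion of $b$.

For (b), let $D$ be the difference of two independent variables with law $P_\theta$. Then $ED^2=2V(\theta)$ and $ED^4\le C_1V(\theta)$ for an absolute $C_1\ge1$. From $D^2\le C_1\chi(D)^2+D^4/C_1$ we get $E\chi(D)^2\ge V(\theta)/C_1$. Since $\chi$ is subadditive, $E\chi(D)^2\le4E_\theta\chi(Y-y)^2$. ∎

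### 6.2. Reduction to one observation

Let $I$ be a compact interval on which $V\ge\kappa^2$. Let $Q$ be any law of a triple $(H,\theta,Y)$ in which $(H,\theta)$ takes finitely many values in $I\times\mathbb R$. We do not assume that $Y$ has conditional law $P_\theta$. Writing $E$ for expectation under $Q$, define
$$
\epsilon=\mathrm{MI}(H;Y)+E\,\mathrm{KL}(Q_{Y|H,\theta}\|P_\theta),\qquad
\mathfrak R(Q)=\inf_{T:\mathbb R\to I}E\,e_\theta(T(Y),H).
$$
We only consider laws with $\epsilon<\infty$, for which $Y$ is integrable by (6.1). Let $\hat\theta(y)$ be the minimizer of $b(t)-ty$ over $t\in I$, and let
$$
m=E[\mu_\theta\mid Y].
$$
The infimum defining $\mathfrak R(Q)$ is attained at $T=\hat\theta(m)$.

**Lemma 6.2.** *The program (3.1) has a solution. Suppose that $\omega\ge0$ and that*
$$
\mathfrak R(Q)\le\Gamma(\epsilon+\omega) \tag{6.4}
$$
*for every $I\in\{I_1,\dots,I_n\}$ and every $Q$ as above. Then $\mathbb E_\vartheta\exp\{n\mathcal E_\vartheta(\hat h_\Gamma)/\Gamma\}\le Me^{n\omega}$ for all $\vartheta$.*

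*Proof.* Put
$$
\mathsf e_{j,\vartheta}(t)=\sum_ie_{\vartheta_i}(t_i,h_j(x_i)),\qquad \Phi_{j,\vartheta}(T)=\mathbb E_\vartheta\exp\{\mathsf e_{j,\vartheta}(T)/\Gamma\}.
$$
The objective in (3.1) is $\sup_{j,\vartheta}\Phi_{j,\vartheta}$. The set $\mathcal T$ is convex and weakly compact in $L^2(\mathbb P_0;\mathbb R^n)$. Each $\Phi_{j,\vartheta}$ is convex. It is also norm continuous, because its integrand is bounded and continuous and $\mathbb P_\vartheta\ll\mathbb P_0$. It is therefore weakly lower semicontinuous, and (3.1) has a solution.

By compactness, it suffices to show that any finitely many of the sets $\{\Phi_{j,\vartheta}\le Me^{n\omega}\}$ intersect. For finitely many convex lower semicontinuous functions on a compact convex set, the minimax theorem [Sion (1958)] gives $\min_T\max_k\Phi_k(T)=\sup_\pi\min_T\sum_k\pi_k\Phi_k(T)$, where $\pi$ ranges over probability vectors. So fix a finitely supported prior $\pi$ on $(J,\vartheta)$. Let $P^\pi$ be the resulting law of $(J,\vartheta,\mathbf Y)$, where $\mathbf Y=(Y_1,\dots,Y_n)$, and write $\mathsf e=\mathsf e_{J,\vartheta}$.

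Let $T(\mathbf y)$ minimize $t\mapsto E^\pi[e^{\mathsf e(t)/\Gamma}\mid\mathbf Y=\mathbf y]$ over $\prod_iI_i$. By strict convexity it is unique, and it is continuous in $\mathbf y$. Set
$$
\Phi=E^\pi e^{\mathsf e(T)/\Gamma},\qquad d\mathbf Q=\Phi^{-1}e^{\mathsf e(T)/\Gamma}\,dP^\pi .
$$
We must show that $\Phi\le Me^{n\omega}$.

At $T(\mathbf y)$, the gradient of the minimized function is a positive multiple of the gradient of the convex function $t\mapsto E_{\mathbf Q}[\mathsf e(t)\mid\mathbf Y=\mathbf y]$. Hence $T(\mathbf y)$ also minimizes the latter. In particular, under $\mathbf Q$, the coordinate $T_i$ does at least as well as the Bayes rule based on $Y_1,\dots,Y_i$.

Apply (6.4) to the conditional law of $(h_J(x_i),\vartheta_i,Y_i)$ given $Y_{<i}=(Y_1,\dots,Y_{i-1})$. By data processing, convexity of the divergence and the chain rule,
$$
\begin{aligned}
\frac{E_{\mathbf Q}\mathsf e(T)}\Gamma
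&\le\sum_{i=1}^n\Big[\mathrm{MI}_{\mathbf Q}(J;Y_i\mid Y_{<i})+E_{\mathbf Q}\mathrm{KL}(\mathbf Q_{Y_i|J,\vartheta,Y_{<i}}\|P_{\vartheta_i})+\omega\Big]\\
&\le\log M+\mathrm{KL}(\mathbf Q\|P^\pi)+n\omega .
\end{aligned}
$$
Since $\log\Phi=E_{\mathbf Q}\mathsf e(T)/\Gamma-\mathrm{KL}(\mathbf Q\|P^\pi)$, the lemma follows. ∎

### 6.3. The one-observation inequality

Extend $Q$ by a variable $H'$ drawn from $Q_{H|Y}$, independently of $(H,\theta)$ given $Y$. Then $(H',Y)$ and $(H,Y)$ have the same law. We compare $Q$ with two reference laws.

- Under $P^\circ$, the pair $(H,\theta)$ has the same law as under $Q$, the conditional law of $Y$ is $P_\theta$, and $H'$ is a copy of $H$ independent of everything else. Then $\mathrm{KL}(Q\|P^\circ)=\epsilon$.
- The law $Q^\otimes$ is the product of the $Q$-marginals of $H$ and $Y$. Then $\mathrm{KL}(Q_{H,Y}\|Q^\otimes)\le\epsilon$.

The corresponding expectations are $E^\circ$ and $E^\otimes$. The symbol $m$ always denotes the function of $Y$ defined from $Q$.

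We first record the simple bound
$$
\mathfrak R(Q)\le2\epsilon/\kappa^2. \tag{6.5}
$$
Take $T=E[H\mid Y]$. Strong convexity and the identity $E[(H'-H)Y]=0$ give
$$
Ee_\theta(T,H)\le E\Big[(H'-H)(Y-\mu_\theta)-\frac{\kappa^2}4(H'-H)^2\Big].
$$
After multiplication by $\kappa^2/2$, the variable in brackets has exponential moment at most one under $P^\circ$. Thus (6.1) gives (6.5).

**Proposition 6.1.** *There are absolute constants $R_0,C_0\ge1$ with the following property. Let $R\ge R_0$ and $0<\kappa\le R^{-3/2}$, and suppose that $V\ge\kappa^2$ on $I$. Set*
$$
r=\frac{\sqrt R}\kappa,\qquad \omega=\begin{cases}0,&\kappa=R^{-3/2},\\ R^{-3},&\kappa<R^{-3/2}.\end{cases}
$$
*Then $\mathfrak R(Q)\le C_0r(\epsilon+\omega)$ for every $Q$.*

The proof occupies the rest of this subsection. Note that $r\ge1$ and $\kappa^2r\le1/R$, and that $\kappa^2r=1/R$ when $\omega=0$. Translate the parameter so that $0\in I$ is a median of $H$, and put $W=I\cap[-r,r]$.

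For $t,h\in I$,
$$
e_\theta(t,h)=\int_I(\mu_\theta-\mu_s)(\mathbb 1\{h>s\}-\mathbb 1\{t>s\})\,ds .
$$
For $s$ in the interior of $I$, we have $\hat\theta(m)>s$ if and only if $m>\mu_s$. Therefore
$$
\mathfrak R(Q)=\int_If(s)\,ds,\qquad f(s)=\min_{\tau:\mathbb R\to[0,1]}E\big[(\mu_\theta-\mu_s)(\mathbb 1\{H>s\}-\tau(Y))\big], \tag{6.6}
$$
and the minimum is attained at $\tau=\mathbb 1\{m>\mu_s\}$.

We measure the gain of the Bayes rule by
$$
F(H,Y)=\frac1{2r}\int_W\chi(m-\mu_s)\,\big|\mathbb 1\{H>s\}-\mathbb 1\{m>\mu_s\}\big|\,ds\in[0,1],\qquad G=E^\otimes F .
$$
Let $\gamma(s)=E\chi(m-\mu_s)$. Let $\rho_s=Q(H>s)$ for $s>0$ and $\rho_s=Q(H\le s)$ for $s<0$, so that $\rho_s\le1/2$. Under $Q^\otimes$, given $Y$, the two indicators in $F$ differ with probability at least $\rho_s$. Hence
$$
\int_W\rho_s\gamma(s)\,ds\le2rG. \tag{6.7}
$$

The next lemma shows that dispersed observations force the Bayes rule to gain.

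**Lemma 6.3.** *Let $S\subset I$ be an interval with length $t\in(0,r]$ and midpoint $o$. Put $z=t/r$ and $\bar\gamma=t^{-1}\int_S\gamma(s)\,ds$. Then $\bar\gamma\ge\kappa^2t/8$ and*
$$
z^2E\chi(Y-\mu_o)^2\le C(z\bar\gamma+\epsilon+\omega). \tag{6.8}
$$

*Proof.* Translate $Y$ so that $\mu_o=0$. Put
$$
\eta=\chi(\mu_{o+t/4}-\mu_{o-t/4}),\qquad q=E\chi(\mu_\theta),\qquad\beta=1\wedge\kappa^2t^2 .
$$

*Step 1: elementary bounds.* For $s$ in the first quarter of $S$, the triangle inequality gives $\gamma(s)+\gamma(s+3t/4)\ge\eta$. For every value of $m$, the inequality $|m-\mu_s|\ge|m|$ holds on one of the two halves of $S$. Using also $V\ge\kappa^2$ on $S$, Lemma 6.1(a) and $z\le t\wedge1$, we obtain
$$
\eta\le4\bar\gamma,\qquad\gamma(o)\le2\bar\gamma,\qquad\eta\ge\kappa^2t/2,\qquad\eta\ge cV(o)z. \tag{6.9}
$$
This proves the first assertion. It also proves (6.8) when $\eta=1$, so assume $\eta<1$.

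By Lemma 6.1(a),
$$
E_\theta\chi(Y)^2\le1\wedge(\mu_\theta^2+V(\theta))\le V(o)+C\chi(\mu_\theta).
$$
By (6.2), $E\chi(Y)^2\le\epsilon+2V(o)+Cq$. Since $z^2V(o)\le Cz\bar\gamma$ by (6.9), it remains to bound $z^2q$.

*Step 2: a test function.* Let $g_0$ be the projection onto $[-2,2]$. If $|\mu_\theta|\le1$, Lemma 6.1(b) gives
$$
\frac d{d\theta}E_\theta g_0=E_\theta[(g_0(Y)-\mu_\theta)(Y-\mu_\theta)]\ge E_\theta\chi(Y-\mu_\theta)^2\ge cV(\theta).
$$
By integration and monotonicity, $|E_\theta g_0-E_og_0|\ge c\chi(\mu_\theta)$ for all $\theta$.

Let $g_\pm(y)=\mathbb 1\{y>y_\pm\}$, where $y_\pm$ is the point at which the densities of $P_o$ and $P_{o\pm t/4}$ cross. This point lies between the two means, so $|y_\pm|<1$. The quantity $|E_{o\pm t/4}g_\pm-E_og_\pm|$ is the total variation distance between the two laws. It is at least one minus their Hellinger affinity. The affinity equals
$$
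\exp\{b(o\pm t/8)-\tfrac12b(o)-\tfrac12b(o\pm t/4)\}\le e^{-\kappa^2t^2/128},
$$
so the distance is at least $c\beta$.

Let $\tilde g=g_0+g_++g_-$ and $g=(\tilde g-E_o\tilde g)/6$. Since $|E_og_0|\le E_o|Y|\le1$, we have $E_o\tilde g\in[-1,3]$. Thus $|g|\le1$, with $g\ge1/6$ on $[2,\infty)$ and $g\le-1/6$ on $(-\infty,-2]$. The three components of $\tilde g$ are nondecreasing, so
$$
\operatorname{sign}(\mu_\theta)E_\theta g\ge c\big[\chi(\mu_\theta)+\beta\,\mathbb 1\{|\theta-o|\ge t/4\}\big]. \tag{6.10}
$$

*Step 3: the gain.* Let $D=\mathrm{KL}(Q_{Y|H,\theta}\|P_\theta)$, so that $ED\le\epsilon$. We claim that
$$
E\big[(\mu_\theta g(Y))\wedge12\mid H,\theta\big]\ge c\big[\chi(\mu_\theta)^2+\beta\chi(\mu_\theta)\mathbb 1\{|\theta-o|\ge t/4\}\big]-CD. \tag{6.11}
$$
If $|\mu_\theta|\le12$, the truncation is inactive. By Pinsker's inequality, the left side is at least $\mu_\theta E_\theta g-12\chi(\mu_\theta)\sqrt{2D}$. Then (6.10) and the inequality between arithmetic and geometric means give (6.11).

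If $\mu_\theta>12$, then $(\mu_\theta g(Y))\wedge12\ge2-2\mu_\theta\mathbb 1\{Y<2\}$. By (6.1),
$$
2\mu_\theta Q(Y<2\mid H,\theta)\le D+e^{2\mu_\theta-(\mu_\theta-2)^2/2}\le D+1,
$$
so the left side of (6.11) is at least $1-D$. The case $\mu_\theta<-12$ is symmetric. This proves (6.11).

By Jensen's inequality conditionally on $Y$,
$$
E[(\mu_\theta g(Y))\wedge12]\le E[(mg(Y))\wedge12]\le12\gamma(o).
$$
Also, $\chi(\mu_\theta)\le\eta$ when $|\theta-o|<t/4$. Taking expectations in (6.11) and using (6.9), we get
$$
q^2+\beta q\le C(\bar\gamma+\epsilon). \tag{6.12}
$$

*Step 4: conclusion.* Note that $\beta=1\wedge Rz^2$. If $z\ge1/R$, then $\beta\ge z$, so $z^2q\le z\beta q$. If $z<1/R\le q$, then $z^2q\le zq^2$. In both cases (6.12) gives the required bound.

In the remaining case $z$ and $q$ are both less than $1/R$, so $z^2q\le z^2/R\le R^{-3}$. This suffices if $\omega=R^{-3}$. If $\omega=0$, then $z^2/R=z\kappa^2t\le8z\bar\gamma$. ∎

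We now bound the integral (6.6), first over $W$ and then outside it.

**Lemma 6.4.** *We have $\displaystyle\int_Wf(s)\,ds\le-\tfrac34rG+Cr(\epsilon+\omega)$.*

*Proof.* Let $U$ and $U'$ be the projections of $H$ and $H'$ onto $W$. Write
$$
f(s)=E\big[(\mu_\theta-\mu_s)(\mathbb 1\{H>s\}-\mathbb 1\{H'>s\})\big]+E\big[(m-\mu_s)(\mathbb 1\{H'>s\}-\mathbb 1\{m>\mu_s\})\big].
$$
The second integrand equals $-|m-\mu_s|$ when the two indicators differ, and zero otherwise. Integrate over $W$, and use that $(H',Y)$ and $(H,Y)$ have the same law. This gives
$$
\int_Wf(s)\,ds\le E[(U'-U)(Y-\mu_\theta)]-2rEF. \tag{6.13}
$$
By (6.2), $2rEF\ge rG-2r\epsilon$.

Let $\psi(u,y)=(u/r)^2\chi(y-\mu_{u/2})^2$, which lies in $[0,1]$ for $u\in W$. For each $u\in W\setminus\{0\}$, apply Lemma 6.3 to the interval between $0$ and $u$. Averaging over the law of $U$ and using (6.7) yields
$$
E^\otimes\psi(U,Y)\le C(G+\epsilon+\omega).
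$$
Lemma 6.1(b) and two applications of (6.2) then give
$$
\begin{aligned}
E^\circ[(U'-U)^2V(\theta)]&\le Cr^2E^\circ[\psi(U,Y)+\psi(U',Y)]\\
&\le Cr^2\big(E\psi(U,Y)+\epsilon\big)\le Cr^2(G+\epsilon+\omega).
\end{aligned}
$$
For $0<\lambda\le1/(2r)$, it follows from (6.1) and Lemma 6.1(a) that
$$
E[(U'-U)(Y-\mu_\theta)]\le\epsilon/\lambda+C\lambda r^2(G+\epsilon+\omega).
$$
Choose $\lambda r$ to be a small absolute constant, so that $C\lambda r\le1/4$, and substitute in (6.13). ∎

**Lemma 6.5.** *If $R_0$ is large enough, then*
$$
\int_{I\cap(r,\infty)}f(s)\,ds\le\frac{C\log R}\kappa\,(G+\epsilon+\omega).
$$
*The same bound holds for the integral over $I\cap(-\infty,-r)$.*

*Proof.* By symmetry it suffices to treat the first integral. Let $\rho=Q(H>r)$. If $\rho=0$, the choice $\tau=0$ in (6.6) shows that the integral is nonpositive. Assume $\rho>0$, so that $[0,r]\subset I$. Define
$$
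\varrho=\begin{cases}\rho\wedge R^{-2},&\omega=0,\\R^{-2},&\omega>0,\end{cases}\qquad
\ell=\sqrt{32\log(R/\varrho)},\qquad\ell_0=\frac{\sqrt R}6,\qquad\gamma_+=E\chi\big((m-\mu_{r/3})_+\big).
$$
We may assume $\ell,\ell_0\ge1$. In all cases $\rho\le R^2\varrho$.

By (6.7) and the first assertion of Lemma 6.3 with $S=[0,r]$, we have $G\ge\rho\kappa^2r/16$. Next, restrict the integral defining $G$ to $0<s<r/3$ and to the event $\{H\le s,\ m>\mu_s\}$. Since $Q(H\le s)\ge1/2$, this gives $2rG\ge r\gamma_+/6$. Hence
$$
\varrho/R\le16G+\omega,\qquad\gamma_+\le12G. \tag{6.14}
$$

*Step 1: a sub-Gaussian coordinate.* Let $\Pi$ be the projection onto $I$, and let $s_0=2r/3$. Put
$$
\xi(s)=\kappa(\Pi s-s_0)+\mu_s-\mu_{s_0},\qquad
\hat\xi=\kappa(\hat\theta(Y)-s_0)+Y-\mu_{s_0},\qquad N=\hat\xi-\xi(\theta).
$$
The function $\xi$ is increasing, has slope at least $\kappa$ on $I$, and satisfies $|\mu_s-\mu_{s'}|\le|\xi(s)-\xi(s')|$. Also, $\xi(s_0)=0$ and $\xi(r)\ge2\ell_0$.

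Let $u>0$ and $s=\Pi\theta+u/\kappa$. If $\hat\theta(Y)\ge s$, then $s\in I$, $\theta\le\Pi\theta$ and $Y\ge\mu_s$. By monotonicity and a Chernoff bound under $P_{\Pi\theta}$, this event has $P_\theta$-probability at most $e^{-\mathrm{KL}(P_s\|P_{\Pi\theta})}\le e^{-u^2/2}$. The lower deviation is similar, and $Y-\mu_\theta$ satisfies the same tail bounds. Thus $P_\theta(|N|>u)\le4e^{-u^2/8}$, and so
$$
E_\theta e^{N^2/16}\le5. \tag{6.15}
$$

Let $Z=N^2$ on the event $\{|N|>\ell\}\cup\{H>r,\ |N|>\ell_0\}$, and let $Z=0$ otherwise. By (6.1) and (6.15), for $R_0$ large,
$$
EZ/32\le\epsilon+5e^{-\ell^2/32}+5\rho e^{-\ell_0^2/32}\le\epsilon+10\varrho/R. \tag{6.16}
$$

*Step 2: a conservative decision rule.* In (6.6), take $\tau_s=\mathbb 1\{\xi(s)\le\hat\xi-\ell\}$. Define
$$
\zeta=(\hat\xi\wedge\ell)^2\,\mathbb 1\{\hat\xi\ge\ell_0\},\qquad X=\chi\big((\mu_\theta-\mu_{r/3})_+\big).
$$
For $s\in I\cap(r,\infty)$, the integrand $(\mu_\theta-\mu_s)(\mathbb 1\{H>s\}-\tau_s)$ can be positive in only two ways.

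The first is that $s>\theta$ and $\tau_s=1$. Then $0<\xi(s)-\xi(\theta)\le N-\ell$. These values of $s$ form a set of length at most $(N-\ell)_+/\kappa$, on which the integrand is at most $N-\ell$. They contribute at most $Z/\kappa$.

The second is that $s<\theta$, $s<H$ and $\tau_s=0$. Then $H>r$, $\xi(\theta)\ge2\ell_0$, and
$$
0<\xi(\theta)-\xi(s)\le w:=\xi(\theta)\wedge(\ell+|N|).
$$
These values of $s$ contribute at most $\kappa^{-1}w\,[w\wedge(\mu_\theta-\mu_{r/3})]$. If $|N|>\ell\wedge(\xi(\theta)/2)$, then $w\le2|N|$ and $Z=N^2$, so the contribution is at most $4Z/\kappa$. Otherwise $\hat\xi\ge\xi(\theta)/2\ge\ell_0$ and $w\le2\sqrt\zeta$. Since then $\zeta\ge1$, the contribution is at most $4\zeta X/\kappa$.

Consequently,
$$
\kappa\int_{I\cap(r,\infty)}f(s)\,ds\le5EZ+4E[\mathbb 1\{H>r\}\zeta X]. \tag{6.17}
$$

*Step 3: comparison with the gain.* Define
$$
\varphi=\big(1\wedge\varrho e^{\hat\xi^2/32}\big)\mathbb 1\{\hat\xi\ge\ell_0\},\qquad
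\Xi=\varphi\,\big[1+(\mu_{r/3}-\mu_\theta)_+\big]\mathbb 1\{\theta\le s_0\}.
$$
If $\Xi>0$, then $N=\hat\xi+|\xi(\theta)|$ with $\hat\xi\ge\ell_0\ge1$, and hence $\Xi\le\varphi N$. By convexity of the exponential,
$$
e^\Xi-1\le\varrho\,e^{N+N^2/32}\,\mathbb 1\{N\ge\ell_0\}.
$$
Thus (6.1) and (6.15) give, for $R_0$ large,
$$
E\Xi\le\epsilon+5\varrho\sup_{u\ge\ell_0}e^{u-u^2/32}\le\epsilon+\varrho/R .
$$
The variable $\varphi$ is a function of $Y$ with values in $[0,1]$. By the conditional Jensen inequality,
$$
\gamma_+\ge E\big[\varphi\,((m-\mu_{r/3})\wedge1)\big]\ge E\big[\varphi\,((\mu_\theta-\mu_{r/3})\wedge1)\big]\ge E[\varphi X]-E\Xi .
$$
Together with (6.14), the last two displays yield
$$
E\Xi+E[\varphi X]\le C(G+\epsilon+\omega). \tag{6.18}
$$

*Step 4: the last term of (6.17).* Suppose first that $\varrho=R^{-2}$. For $R_0$ large, $\varphi=\mathbb 1\{\hat\xi\ge\ell_0\}$. Since $\ell^2=96\log R$,
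$$
E[\mathbb 1\{H>r\}\zeta X]\le96(\log R)\,E[\varphi X].
$$

Otherwise $\omega=0$ and $\varrho=\rho<R^{-2}$. On the event $\{\hat\xi\ge\ell_0\}$, for $R_0$ large,
$$
\rho e^{\zeta/128}\le\rho(R/\rho)^{1/4}\le1/R\qquad\text{and}\qquad\rho e^{\zeta/128}\le\rho e^{\hat\xi^2/32}/R .
$$
Hence $\rho(e^{\zeta/128}-1)\le\varphi/R$ everywhere. Moreover, $X\ge\kappa^2r/3=1/(3R)$ when $\theta>s_0$, so $\varphi/R\le3\varphi X+\Xi$. Applying (6.1) with reference law $Q^\otimes$, we get
$$
\tfrac1{128}E[\mathbb 1\{H>r\}\zeta]\le\epsilon+\rho E(e^{\zeta/128}-1)\le\epsilon+3E[\varphi X]+E\Xi .
$$

In both cases, (6.18) and $X\le1$ bound the last term of (6.17) by $C(\log R)(G+\epsilon+\omega)$. The first term is controlled by (6.16) and (6.14). ∎

*Proof of Proposition 6.1.* We have $1/\kappa=r/\sqrt R$. For $R_0$ large, each of the two integrals in Lemma 6.5 is therefore at most $r(G+\epsilon+\omega)/4$. Adding them to the bound of Lemma 6.4 gives
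$$
\mathfrak R(Q)\le-\tfrac14rG+Cr(\epsilon+\omega)\le Cr(\epsilon+\omega).\qquad∎
$$

### 6.4. Proof of Theorems 3.1 and 3.2

By (6.5), inequality (6.4) holds with $\Gamma=2K$ and $\omega=0$.

Let $\tilde K=K\vee R_0^3$. Condition 2 remains true with $\kappa=\tilde K^{-1/2}$. Proposition 6.1 with this $\kappa$ and $R=\tilde K^{1/3}$ gives (6.4) with $\omega=0$ and
$$
\Gamma=C_0\tilde K^{2/3}\le C_0R_0^2K^{2/3}.
$$
Lemma 6.2 now gives the exponential bound of Theorem 3.1, with $C_*=C_0R_0^2$. The other two assertions follow from Jensen's and Markov's inequalities.

If $n\ge KL$, Theorem 3.2 follows from Theorem 3.1. If $L\le n<KL$, take
$$
\kappa=\tilde K^{-1/2},\qquad R=R_0\vee(n/L)^{1/3},\qquad \Gamma=C_0\sqrt{R\tilde K}.
$$
Then $\kappa\le R^{-3/2}$, $n\omega\le L$ and $\Gamma\le CK^{1/2}(n/L)^{1/6}$. Proposition 6.1 and Lemma 6.2 bound the exponential moment by $Me^L$. When $L=\log(M/\delta)$, Markov's inequality gives $\mathcal E_\vartheta(\hat h_\Gamma)\le2\Gamma L/n$ with probability at least $1-\delta$. When $L=\log M$, Jensen's inequality gives the same bound in expectation. ∎

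### 6.5. Proof of Theorem 4.1

The notation of this subsection is independent of Section 6.3, and we no longer normalize $B$.

*The family.* Define $p$, $A=\sqrt{Kp}$ and $\alpha$ by
$$
\text{(i)}\quad p=\Big(K\wedge \frac nL\Big)^{-1/3},\ \ \alpha=10^4p;\qquad\qquad\text{(ii)}\quad p=p_0,\ \ \alpha=10^4/A .
$$
Here $p_0$ is a small absolute constant. By choosing first $p_0$ and then $K_0$, we can make $p$, $\alpha$ and $1/A$ smaller than any prescribed absolute constant. In both cases $\alpha A\ge10^4$.

Take $a=1$ and the reference measure with mass $1$ at $0$, mass $p$ at each of $\pm1$, and mass $pe^{-A}$ at each of $\pm A$. Then
$$
b(\theta)=\log\big(1+2p\cosh\theta+2pe^{-A}\cosh(A\theta)\big).
$$
On $[-1,1]$ we have $1\le e^{b}\le1+6p$, and therefore
$$
b''(\theta)\ge P_\theta(Y=0)\,P_\theta(|Y|=1)\ge2p/(1+6p)^2\ge p .
$$
Also, $b''\le A^2=Kp$ on $\mathbb R$. So any dictionary with values in $[-1,1]$ satisfies Conditions 1 and 2 with $B^2/\kappa^2=K$. Finally,
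$$
\mu_1=-\mu_{-1}\ge pA/2,\qquad P_1(Y\ne0)=P_{-1}(Y\ne0)\le6p .
$$
In particular, $\mu_1\alpha\ge5000p$.

*The dictionary and the prior.* Let $d=\lfloor\log_2M\rfloor$ and $v^*=(d/20)\vee\frac12\log(1/\delta)$. For the bounds in expectation, let $v^*=d/20$ instead. In either case $cL\le v^*\le L$. Put
$$
k=\Big\lfloor\frac{v^*}{8p\alpha^2d}\Big\rfloor,\qquad n_0=kd,\qquad v=8p\alpha^2n_0\in[v^*/2,v^*].
$$
The assumptions on $n$ give $n_0\le n$.

Split $\{1,\dots,n_0\}$ into $d$ blocks of size $k$. The dictionary consists of the $2^d$ vectors that equal a constant sign on each block and vanish beyond $n_0$. Draw $\sigma$ uniformly from the dictionary. Given $\sigma$, let $\vartheta_1,\dots,\vartheta_{n_0}$ be independent signs with means $\alpha\sigma_i$, and let $\vartheta_i=0$ for $i>n_0$. Denote by $\mathbb P$ the joint law of $(\sigma,\vartheta,\mathbf Y)$.

Projecting the coordinates of $T$ onto $[-1,1]$ does not increase its excess-KL, and it preserves constancy on blocks. We may thus assume that $|T_i|\le1$ and, in case (ii), that $T$ is constant on blocks. Comparing $T$ with $\sigma$ gives
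$$
n\mathcal E_\vartheta(T)\ge\mu_1S-6pn_0,\qquad S=\sum_{i\le n_0}(\sigma_i-T_i)\vartheta_i. \tag{6.19}
$$
Let $O=\{i\le n_0:Y_i\ne0\}$. Under $\mathbb P$ this set is independent of $(\sigma,\vartheta)$. With all sums restricted to $i\le n_0$, write $S=\alpha S_0+S_1+S_2$, where
$$
S_0=\sum_i(1-T_i\sigma_i)\ge0,\qquad S_1=\sum_{i\notin O}(\sigma_i-T_i)(\vartheta_i-\alpha\sigma_i),
$$
and $S_2$ is the same sum as $S_1$ taken over $i\in O$. We have $S_2\ge-Z$, where
$$
\text{(i)}\quad Z=4|O|;\qquad\qquad\text{(ii)}\quad Z=2\sum_{\text{blocks }\mathcal B}\Big|\sum_{i\in O\cap\mathcal B}(\vartheta_i-\alpha\sigma_i)\Big| .
$$

*An uninformative law.* Define $\mathbb Q$ by changing one part of $\mathbb P$: given $(\sigma,O)$, the signs $\vartheta_i$ with $i\in O$ have mean zero. The conditional law of $\mathbf Y$ given $(\sigma,\vartheta,O)$ is unchanged. Under $\mathbb Q$, the observations are independent of $\sigma$. Under both laws, given $(\sigma,\mathbf Y)$, the signs $\vartheta_i$ with $i\notin O$ are independent with means $\alpha\sigma_i$.

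The likelihood ratio is $\Lambda=d\mathbb P/d\mathbb Q=\prod_{i\in O}(1+\alpha\sigma_i\vartheta_i)$. It satisfies
$$
E_{\mathbb Q}\Lambda^2\vee E_{\mathbb Q}\Lambda^{-1}\le\Big(1+\frac{6p\alpha^2}{1-\alpha^2}\Big)^{n_0}\le e^v .
$$
By the Cauchy–Schwarz inequality, every event $\mathcal A$ satisfies
$$
\mathbb P(\mathcal A^c)^2\le e^v\,\mathbb Q(\mathcal A^c),\qquad\mathbb Q(\mathcal A)^2\le e^v\,\mathbb P(\mathcal A). \tag{6.20}
$$

Take
$$
\mathcal A=\{S_0\ge n_0/2,\ \ S_1\ge-\alpha n_0/8,\ \ Z\le\alpha n_0/8\}.
$$
Under $\mathbb Q$, Hoeffding's inequality bounds the failure probabilities of the first two conditions by $e^{-d/8}$ and $e^{-\alpha^2n_0/512}$.

For the third condition, a Chernoff bound gives $|O|\le12pn_0$ except with probability $e^{-2pn_0}$. This suffices in case (i). In case (ii), we have $Z\le2\alpha|O|+2\max_{h\in\mathcal H}\sum_{i\in O}h_i\vartheta_i$. The maximum exceeds $\alpha n_0/32$ with probability at most $2^de^{-\alpha^2n_0/2048}$.

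Now $\alpha^2n_0\ge d/(320p)$ and $pn_0\ge d/(320\alpha^2)$. For $p$ and $\alpha$ small enough, it follows that
$$
\mathbb Q(\mathcal A^c)\le e^{-d/8}+3e^{-10d}\le e^{-d/10}.
$$

*Bounds in probability.* If $v^*=d/20$, the first inequality in (6.20) gives $\mathbb P(\mathcal A)\ge1-e^{-d/40}\ge1/50$. Otherwise the second gives $\mathbb P(\mathcal A)\ge(1-e^{-1/10})^2\sqrt\delta$. With $\delta_0=10^{-5}$, both imply $\mathbb P(\mathcal A)>\delta$.

On $\mathcal A$ we have $S\ge\alpha n_0/4$. By (6.19) and $\mu_1\alpha\ge5000p$,
$$
n\mathcal E_\vartheta(T)\ge c\mu_1\alpha n_0\ge c\,\frac A\alpha\,L. \tag{6.21}
$$
In case (i), $A/\alpha=10^{-4}K^{1/2}(K\wedge n/L)^{1/6}$. In case (ii), $A/\alpha=10^{-4}p_0K$. The supremum over $\vartheta$ is at least the average under the prior, so both bounds in probability follow.

*Bounds in expectation.* Here $v^*=d/20$, so $E_{\mathbb P}S_0\ge\mathbb P(\mathcal A)n_0/2\ge n_0/100$. Also, $E_{\mathbb P}S_1=0$. In case (i), $E_{\mathbb P}Z\le24pn_0$. In case (ii), $E_{\mathbb P}Z\le2d\sqrt k\le2\sqrt{320p}\,\alpha n_0$. Both bounds are at most $\alpha n_0/200$, so $E_{\mathbb P}S\ge\alpha n_0/200$. Taking expectations in (6.19) shows that (6.21) holds on average under $\mathbb P$. ∎
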